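# Sharp Sample Exponents of Learning from Ensemble Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the power of the dimension $N$ in the number of examples that an efficient student needs when each label comes from an unnamed member of an ensemble of perceptrons. Let $D$ be the least degree of an odd polynomial that is positive on all the teachers. For every finite configuration, with the least favorable speaking frequencies, the exponent is $\max(1,D/2)$. For ensembles of unrestricted size, the worst-case exponent is $D/2+1$. The upper bounds are attained by polynomial-time students, and the lower bounds hold for low-degree statistics and statistical queries. Degree one means that all teachers are better than chance with respect to some true teacher. Such an ensemble is learned from $O(N)$ examples if it is finite, but can require $N^{3/2}$ if it is not. We also construct a student whose guarantee on the true teacher is optimal for every finite ensemble. For $K$ teachers generated by independent sign flips, the optimal error is exponentially small in $K$, whereas Hebbian learning stops at order $K^{-1/2}$.

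**Keywords:** ensemble teachers, true teacher, generalization error, mixture of linear classifiers, sample exponent

## 1. Introduction

A student often has no access to the rule it is supposed to learn. It hears several imperfect teachers and may not know which one is speaking. In the statistical mechanics of on-line learning, its effort is measured by the time $t=m/N$, where $m$ is the number of examples and $N$ is the dimension.

Miyoshi and Okada [1] modeled this situation by $K$ ensemble teachers placed around a true teacher. Utsumi, Miyoshi and Okada [2] solved the dynamics for nonlinear perceptrons. If each teacher has direction cosine $R_B$ with the true teacher and $q$ with every other teacher, their Hebbian student reaches the direction cosine

$$R_J=\frac{R_B}{\sqrt{q+(1-q)/K}}. \tag{1}$$

The steady state of perceptron learning, in contrast, gains nothing from the number or variety of the teachers. These results concern two particular rules. They leave open which ensembles can be learned efficiently at finite $t$, what the others cost, and how close any student can come to the true teacher.

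The same data are known in learning theory as a mixture of linear classifiers [3]. For $\Delta$-separated teachers, Chen, De and Vijayaraghavan [4] obtained running times $N^{O(\log K/\Delta^2)}$ and $(N/\Delta)^{O(K)}$. Diakonikolas, Kane and Sun [5] constructed hard mixtures from spherical designs, using the duality between designs and positive odd polynomials. With infinitely many teachers, one obtains the random-coefficient binary choice model, usually studied under the assumption that the teachers lie in a hemisphere [6]. For a fixed function of finitely many projections, Damian, Lee and Bruna [7] expressed the sample exponent of subspace recovery through a generative leap. Their constants depend on that function, so their theorem does not cover growing or infinite ensembles.

In this paper, we show that one integer computed from the direction cosines among the teachers determines the cost. It is the least degree $D$ of an odd polynomial that is positive on the teachers.

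| Ensemble | Exponent of $N$ | With a true teacher ($D=1$) |
|---|---|---|
| Any fixed finite configuration, worst frequencies | $\max(1,D/2)$ | $1$ |
| Unrestricted size, worst configuration | $D/2+1$ | $3/2$ |

In the first case the student recovers the ensemble itself, with polynomial dependence on $K$ and no requirement that the teachers be far apart or linearly independent. In the second case it learns the law of the labels at a cost independent of $K$. Spherical designs are thus the only obstruction for finite ensembles, while very large ensembles have a second one. We then use the first result to obtain optimal students for the true teacher.

Several tools come from earlier work. We enlarge a subspace by successive spectral estimates as in [7]. The compression of high moments comes from [8, 9] and led to polynomial algorithms for positive ReLU networks [10, 11]. Zheng [10] decodes compressed tensors by simulated measurements. Liu and Yan [12, Lemma 3.2] handle an unknown polynomial reweighting by leaving tensor indices free, and they sample from a normalized projector. We use all three devices. Splitting a Gaussian observation into independent parts is combined with tensor trains in [13], and our hardness criterion is of the type studied in [14]. Our contribution is the two exponents with their matching bounds, and the consequences for the true teacher.

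## 2. Model

The true teacher $A$, the ensemble teachers $B_1,\dots,B_K$ and the student $J$ are unit vectors in $\mathbb R^N$, $N\ge3$. Their direction cosines are

$$R_{Bk}=A\cdot B_k,\qquad q_{kk'}=B_k\cdot B_{k'},\qquad R_J=A\cdot J .$$

Teacher $k$ speaks with unknown frequency $w_k\ge0$, and the ensemble is the probability measure $\mu=\sum_kw_k\delta_{B_k}$. An *unrestricted ensemble* is any probability measure $\mu$ on the unit sphere. Examples are independent pairs

$$x\sim\mathcal N(0,I_N),\qquad y=\operatorname{sgn}(B\cdot x),$$

where $B\sim\mu$ is drawn afresh and is not observed. We do not assume that a true teacher exists until Section 4.3.

Tensor norms are Frobenius norms unless marked "op", and function norms are Gaussian $L^2$ norms. For odd $D$, let the *margin* $\gamma_D$ be the distance from the origin to the closed convex hull of the tensors $B^{\otimes D}$, where $B$ ranges over the teachers. For a finite configuration,

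$$\gamma_D^2=\min_{\lambda_k\ge0,\ \sum\lambda_k=1}\ \sum_{k,k'}\lambda_k\lambda_{k'}\,q_{kk'}^D . \tag{2}$$

By convex separation, $\gamma_D\ge\gamma>0$ holds exactly when some unit tensor $P$ satisfies

$$p(B):=\langle P,B^{\otimes D}\rangle\ge\gamma\quad\text{for every teacher }B. \tag{3}$$

The *degree* $D_*$ of the configuration is the least odd $D$ with $\gamma_D>0$. In particular, a finite configuration has $D_*=1$ exactly when some $A$ has $R_{Bk}>0$ for all $k$.

The student knows $D$, $\gamma$ and, in the finite case, $K$. It does not know $P$. It uses each example once, but may store matrices and tensors. We count real arithmetic, Gaussian sampling and singular value decompositions at their usual polynomial cost. Throughout, $D$ is fixed, and constants $c,C$ and degrees of polynomials may depend on it. We put

$$n_\ell=N\quad(\ell\le2),\qquad n_\ell=N^{\ell/2}\log N\quad(\ell\ge3).$$

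## 3. Theory

### 3.1 Generalization error and moments

The generalization error with respect to the true teacher is $\epsilon_g=\pi^{-1}\arccos R_J$. The law of the labels is determined by

$$F(x)=E[y\mid x]=\int\operatorname{sgn}(B\cdot x)\,d\mu .$$

We compare ensembles by the Euclidean Wasserstein distance $W_1$. Since $E|\operatorname{sgn}(B\cdot x)-\operatorname{sgn}(B'\cdot x)|\le|B-B'|$, we have $\|F_\mu-F_\nu\|^2\le2W_1(\mu,\nu)$.

Let $h_j$ and $H_j$ be the Hermite polynomials and Hermite tensors, divided by $\sqrt{j!}$. Write $\operatorname{sgn}=\sum_{j\text{ odd}}c_jh_j$. The identity $\sum_jc_j^2u^j=\kappa(u):=\frac2\pi\arcsin u$ gives $\sum_j c_j^2=1$ and $1/(2j^2)\le c_j^2\le j^{-3/2}$ for odd $j$. Then

$$F=\sum_{j\text{ odd}}c_j\langle T_j,H_j\rangle,\qquad E[yH_j(x)]=c_jT_j,\qquad T_j:=\int B^{\otimes j}d\mu . \tag{4}$$

Given $x$, draw independent standard Gaussian vectors $g_1,\dots,g_n$ with average $\bar g$, and put $x_a=x/\sqrt n+g_a-\bar g$. The $x_a$ are independent standard Gaussian vectors with sum $\sqrt n\,x$. For $j\le n$,

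$$E[x_1\otimes\cdots\otimes x_j\mid x,y]=\sqrt{j!}\,n^{-j/2}H_j(x). \tag{5}$$

Indeed, the left side does not depend on $y$, and both sides integrate to $n^{-j/2}\theta^{\otimes j}$ against $e^{\theta\cdot x-|\theta|^2/2}$ for every $\theta$.

A tensor $Q$ is a *train of width $r$* if $\langle Q,z_1\otimes\cdots\otimes z_j\rangle=C_j(z_j)\cdots C_1(z_1)$, where the $C_i$ are known linear maps into matrices with at most $r$ rows and columns.

**Lemma 1.** *One example defines a random tensor $Z_j$ with $E[Z_j\mid x,y]=H_j(x)$ and $E\langle Q,Z_j\rangle^2\le2\|Q\|^2$ for every $Q$. For a train $Q$ of width $r$, the number $\langle Q,Z_j\rangle$ can be computed in time polynomial in $N,j,r$.*

*Proof.* Take $n=j^2$ and

$$Z_j=\frac{n^{j/2}}{\sqrt{j!}\binom nj}\sum_{a_1<\dots<a_j}x_{a_1}\otimes\cdots\otimes x_{a_j}.$$

Equation (5) gives the conditional mean. Different index sets are uncorrelated, so the second moment is $\|Q\|^2/\prod_{i<j}(1-i/n)\le2\|Q\|^2$. The sum contracted with a train is $Y_{n,j}$, where

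$$Y_{a,i}=Y_{a-1,i}+C_i(x_a)Y_{a-1,i-1},\qquad Y_{a,0}=1,\qquad Y_{0,i}=0\quad(i>0).\qquad\square$$

For odd $j$, averaging $yZ_j/c_j$ over $m$ examples therefore estimates the projection of $T_j$ on a known $d$-dimensional space with mean squared error at most $4j^2d/m$. This is efficient if the space has an orthonormal basis of trains.

Each estimate below uses fresh examples. By Markov's inequality and a union bound, we may assume at polynomial cost that all estimates have their stated accuracy with probability $0.99$. We argue on this event. The student stops if a stated dimension bound is exceeded.

### 3.2 Subspace of the teachers

Only the following estimate, proved in the Appendix, needs a number of examples that grows with $N$. For a tensor $Q$ of order $i\ge0$, regard

$$G_Q=\int\langle Q,B^{\otimes i}\rangle\,B^{\otimes\ell}\,d\mu$$

as an $N\times N^{\ell-1}$ matrix.

**Lemma 2.** *Let $Q,Q'$ be known tensors of norm at most one and orders $i,i'$. Suppose $i+\ell$ and $i'+\ell$ are odd and at most $D+2$. For $0<\theta<1$, the matrix $G_QG_{Q'}^{\mathsf T}$ can be estimated in polynomial time from $Cn_\ell\theta^{-3}$ examples, with expected operator-norm error at most $\theta$.*

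For a subspace $S$ with projector $\Pi_S$, define

$$\rho(S)=\max_{u\perp S,\ |u|\le1}\int(u\cdot B)^2d\mu .$$

**Lemma 3.** *Assume (3), and let $0<\rho<1$. A subspace with $\rho(S)\le\rho$ can be found in polynomial time:*

*(a) for an unrestricted ensemble, from $n_{D+2}\,(2/(\gamma\rho))^C$ examples, with $\dim S\le3/(\gamma\rho)^2$;*

*(b) for $K$ teachers, from $n_D\,(2K/(\gamma\rho))^C$ examples, with $\dim S\le CK^2/(\gamma\rho)^2$.*

*Proof.* (a) Regard $G=T_{D+2}$ as a matrix with $N$ rows. Estimate $GG^{\mathsf T}$ within $\theta=(\gamma\rho)^2/3$ and symmetrize the estimate. Let $S$ be spanned by its eigenvectors with eigenvalue above $2\theta$. Since $\operatorname{tr}GG^{\mathsf T}\le1$, we have $\dim S\le1/\theta$. For a unit vector $u\perp S$,

$$\gamma\int(u\cdot B)^2d\mu\le\int p(B)(u\cdot B)^2d\mu=u^{\mathsf T}G(u\otimes P)\le\sqrt{3\theta}=\gamma\rho .$$

(b) We save two tensor orders by using $|B|=1$. Start with $S=\{0\}$. For the current $S$, put

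$$\Psi(S)=\int|B-\Pi_SB|^2d\mu\ \ge\rho(S),\qquad G=\int|B-\Pi_SB|^2B^{\otimes D}d\mu .$$

Because $|B-\Pi_SB|^2=1-\langle\Pi_S,B^{\otimes2}\rangle$, we have $G=G_1-G_{\Pi_S}$ with $\ell=D$. Lemma 2 thus estimates $GG^{\mathsf T}$, at an extra cost polynomial in $\|\Pi_S\|^2=\dim S$.

Let $\eta=\gamma\rho/(8DK)$. One round consists of three steps.

1. Estimate $\Pi_S^{\otimes D}G$ within $\gamma\rho/8$ by Lemma 1. Normalize the estimate to a unit tensor $Q\in S^{\otimes D}$, or set $Q=0$ if it vanishes.
2. Put $M=\int\langle Q,B^{\otimes D}\rangle BB^{\mathsf T}d\mu$. Estimate $GG^{\mathsf T}$ and $MM^{\mathsf T}$ within $\eta^2$ by Lemma 2, with $\ell=D$ and $\ell=2$ respectively.
3. For each of the two estimated quadratic forms, find a maximizing unit vector in $S^\perp$. Add both vectors to $S$.

Suppose $\Psi(S)>\rho$. Then $\|G\|\ge\langle P,G\rangle>\gamma\rho$, and there are two cases.

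If $\|G-\Pi_S^{\otimes D}G\|\ge\gamma\rho/2$, then the symmetry of $G$ and $\operatorname{rank}G\le K$ give

$$(\gamma\rho/2)^2\le D\|(I-\Pi_S)G\|^2\le DK\|(I-\Pi_S)G\|_{\rm op}^2 .$$

Otherwise $\|\Pi_S^{\otimes D}G\|\ge\gamma\rho/2$, and $\operatorname{rank}M\le K$ gives

$$\gamma\rho/4\le\langle Q,G\rangle=\operatorname{tr}\big((I-\Pi_S)M\big)\le K\|(I-\Pi_S)M\|_{\rm op}.$$

In either case $\|(I-\Pi_S)X\|_{\rm op}\ge2\eta$ for some $X\in\{G,M\}$. The corresponding new vector $u$ satisfies

$$\eta\le|u^{\mathsf T}X|\le\int|u\cdot B|\,d\mu .$$

Hence $\Psi$ decreases by at least $\int(u\cdot B)^2d\mu\ge\eta^2$. Initially $\Psi=1$, so $\lceil\eta^{-2}\rceil$ rounds suffice. We stop earlier if $S=\mathbb R^N$. $\square$

### 3.3 Compression of high moments

For vector functions $a(B),b(B)$ with $|b|\le1$,

$$\Big\|\int a\otimes b\,d\mu\Big\|^2\le\Big\|\int aa^{\mathsf T}d\mu\Big\|_{\rm op}. \tag{6}$$

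To see this, take a matrix $Y$ with $\|Y\|=1$. Then $(\int a^{\mathsf T}Yb\,d\mu)^2\le\int|Y^{\mathsf T}a|^2d\mu$, which is at most the right side.

Fix an integer $L$ and $\tau\in(0,1)$. By Lemma 3, choose $S$ with $\rho(S)\le\tau^2/(4(2L+D))$. Symmetry and (6) give

$$\|T_j-\Pi_S^{\otimes j}T_j\|\le\sqrt{j\rho(S)}\le\tau/2\qquad(j\le2L+D). \tag{7}$$

We will construct spaces $V_0=\mathbb R$ and $V_j\subset V_{j-1}\otimes S$ of dimension at most $1/\tau$, with projectors $\Pi_j$. We store only the matrix $O_j$ that expresses an orthonormal basis of $V_j$ in the basis of $V_{j-1}\otimes\mathbb R^N$. These basis tensors, and their tensor products, are trains of width at most $1/\tau$.

Consider a tensor product of at most two spaces $V_i$ and at most $D+2$ copies of $\mathbb R^N$, with odd total order $j\le2L+D$. We can estimate the projection of $T_j$ on it within $\tau$. Replacing each $\mathbb R^N$ by $S$ costs at most $\tau/2$ by (7), and Lemma 1 applies to the resulting space. The number of examples is polynomial in $L$, $1/\tau$ and $\dim S$.

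Given $V_{j-1}$, put $\phi_j(B)=(\Pi_{j-1}\otimes I)B^{\otimes j}$ and estimate in this way the matrix

$$M_j=\int\phi_j(B)\,\big(\phi_j(B)\otimes B^{\otimes D}\big)^{\mathsf T}d\mu .$$

Let $V_j$ be spanned by the left singular vectors of the estimate whose singular values exceed $2\tau$. Since $M_j$ has nuclear norm at most one, $\dim V_j\le1/\tau$. For $K$ teachers, $\operatorname{rank}M_j\le K$ also gives $\dim V_j\le K$.

**Lemma 4.** *Under (3), $\|T_j-\Pi_jT_j\|^2\le3L\tau/\gamma$ for all $j\le L$. For $K$ teachers, moreover,*

$$\int|(I-\Pi_j)B^{\otimes j}|^2d\mu\le\lambda:=3KL\tau/\gamma\qquad(j\le L). \tag{8}$$

*Proof.* Let $\Delta_i=\Pi_{i-1}\otimes I-\Pi_i$, and let $\Sigma_i$ be the second-moment matrix of $\Delta_iB^{\otimes i}$. A unit vector $u$ in the range of $\Delta_i$ satisfies $|u^{\mathsf T}M_i|\le3\tau$. Thus

$$\gamma\int\langle u,B^{\otimes i}\rangle^2d\mu\le u^{\mathsf T}M_i(u\otimes P)\le3\tau,$$

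and $\|\Sigma_i\|_{\rm op}\le3\tau/\gamma$. The decomposition $I-\Pi_j=\sum_{i\le j}\Delta_i\otimes I^{\otimes(j-i)}$ is orthogonal. Applying (6) to each term proves the first claim. The integral in (8) equals $\sum_{i\le j}\operatorname{tr}\Sigma_i$, and each $\Sigma_i$ has rank at most $K$. $\square$

### 3.4 Criterion for hardness

With unlimited computation, $O(N/\varepsilon^4)$ examples determine $F$ within $\varepsilon$ for every ensemble. Least squares achieves this because the convex hull of halfspaces has Rademacher complexity $O(\sqrt{N/m})$. An exponent above one must therefore refer to restricted computation. We use the two standard restrictions.

Let the ensemble depend on a random parameter $U$. We call it *hard below the exponent $\alpha$* if there is a law $\mathbb P_0$ of examples, independent of $U$, with the following property. For every $\delta\in(0,\alpha)$ there is $c>0$ such that, for $m=\lfloor N^{\alpha-\delta}\rfloor$ and $N\to\infty$:

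1. **Low-degree statistics fail.** If $f$ is a sum of square-integrable functions, each depending on at most $N^c$ of the $m$ examples, then $|Ef-E_0f|=o(1)\sqrt{\operatorname{Var}_0f}$, uniformly in $f$.
2. **Statistical queries fail.** Suppose a student asks adaptively for at most $e^{N^c}$ means of functions $\varphi(x,y)\in[-1,1]$, each with tolerance $m^{-1/2}$. With probability $1-o(1)$, the means under $\mathbb P_0$ are valid answers to all its queries. Given these answers, its output is independent of $U$.

**Lemma 5.** *Let $\mathbb P_0$ have Gaussian inputs and conditional label mean $F_0$, with $|F_0|<1$. For independent copies $U,U'$, put*

$$\chi=E_x\frac{(F_U-F_0)(F_{U'}-F_0)}{1-F_0^2}.$$

*If $E|\chi|^s\le(Cs/N)^{\ell s/2}$ for every integer $s\ge1$, then the ensemble is hard below $\ell/2$. Moreover, a predictor $\widehat F$ independent of $U$ satisfies $\|\widehat F-F_U\|^2\ge\|F_U-F_0\|^2-o(1)$ in probability.*

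*Proof.* The likelihood ratio of one example is $1+g_U$, where $g_U=y(F_U-F_0)/(1+yF_0)$. We have $E_0g_U=0$ and $E_0g_Ug_{U'}=\chi$.

Expand $E_U\prod_{a\le m}(1+g_U(x^a,y^a))$ over subsets of the examples. The terms are mutually orthogonal. Those with more than $\Lambda=N^{\delta/\ell}$ factors are orthogonal to $f$ if $c\le\delta/\ell$. By Cauchy–Schwarz,

$$|Ef-E_0f|^2\le\operatorname{Var}_0f\sum_{1\le s\le\Lambda}\binom msE\chi^s\le\operatorname{Var}_0f\sum_{s\ge1}(CN^{-\delta/2})^s .$$

This proves the first property.

A query mean differs from its value under $\mathbb P_0$ by $\langle g_U,\varphi\rangle$. For even $s$,

$$E_U\langle g_U,\varphi\rangle^s=\langle E_Ug_U^{\otimes s},\varphi^{\otimes s}\rangle\le(E\chi^s)^{1/2}. \tag{9}$$

Take $s$ to be the largest even integer at most $\Lambda$. By Markov's inequality, the difference exceeds $m^{-1/2}$ with probability at most $(CN^{-\delta/2})^{s/2}\le e^{-s}$ for large $N$. Set $c=\delta/(2\ell)$ and take a union bound over the queries generated by the answers of $\mathbb P_0$. This proves the second property.

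Finally, clipping $\widehat F$ to $[-1,1]$ only reduces its error. Equation (9) with $s=2$ and $\varphi=y(\widehat F-F_0)/2$ gives $\langle\widehat F-F_0,F_U-F_0\rangle\to0$ in probability. Expanding the square proves the last claim. $\square$

We will also use the following bound for a uniform unit vector $e\in\mathbb R^n$:

$$E|e_1|^a\le(a/n)^{a/2}\qquad(a\ge1). \tag{10}$$

For $a\ge2$ it follows by separating the length and direction of a Gaussian vector. For $1\le a\le2$ it follows from $Ee_1^2=1/n$.

## 4. Results and Discussion

### 4.1 Finite ensembles

**Theorem 1.** *Suppose $K$ teachers have $\gamma_D\ge\gamma>0$, and let $0<\varepsilon<1$. For arbitrary frequencies, a student using*

$$m\le n_D\left(\frac{2K}{\gamma\varepsilon}\right)^C$$

*examples and time polynomial in $N,K,1/\gamma,1/\varepsilon$ returns an ensemble $\widehat\mu$ of at most $K$ teachers. With probability at least $0.9$, it satisfies $W_1(\widehat\mu,\mu)\le\varepsilon$.*

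*Proof.* Apply Section 3.3 with Lemma 3(b) and $L=rK^2$. The integer $r$ and the accuracy $\tau$ are chosen at the end. They will give $\lambda<1$, so that all $V_j$ are nonzero. Write $\psi_k=B_k^{\otimes L}$.

*A measurement that identifies a teacher.* Let $(e_a)$ be an orthonormal basis of $V_1$. There are at most $K^2$ vectors of the forms $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. Let $u_1,\dots,u_L$ list each of them at least $r$ times. For $\omega\in\{0,1\}^L$, let $E_\omega$ be the tensor product whose $i$th factor is $u_iu_i^{\mathsf T}$ if $\omega_i=1$ and $I-u_iu_i^{\mathsf T}$ otherwise. These are mutually orthogonal projectors with sum $I$.

Under the law $\pi_k(\omega)=\psi_k^{\mathsf T}E_\omega\psi_k$, the bits are independent with means $(u_i\cdot B_k)^2$. Let $f_a$ and $f_{ab}$ be the frequencies of ones for the two kinds of vectors. Form the symmetric matrix $\Gamma(\omega)$ on $V_1$ with diagonal entries $f_a$ and off-diagonal entries $f_{ab}-(f_a+f_b)/2$. Its mean is $\Pi_1B_kB_k^{\mathsf T}\Pi_1$, and each entry has variance at most $1/r$. By (8),

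$$\sum_{k,\omega}w_k\pi_k(\omega)\|\Gamma(\omega)-B_kB_k^{\mathsf T}\|\le K/\sqrt r+2\sqrt\lambda .$$

For unit vectors, $\|B^{\otimes D}+B'^{\otimes D}\|\le\sqrt D\,|B+B'|$. Hence (3) gives $|B+B'|\ge2\gamma/\sqrt D$ for any two teachers, and

$$\|BB^{\mathsf T}-B'B'^{\mathsf T}\|=\frac{|B-B'|\,|B+B'|}{\sqrt2}\ge\gamma\sqrt{2/D}\,|B-B'| .$$

For the analysis only, let $b(\omega)$ be a teacher minimizing $\|bb^{\mathsf T}-\Gamma(\omega)\|$. The last two displays imply

$$\sum_{k,\omega}w_k\pi_k(\omega)|B_k-b(\omega)|\le\delta_1:=\frac{\sqrt{2D}}\gamma\Big(\frac K{\sqrt r}+2\sqrt\lambda\Big). \tag{11}$$

Put $\bar\pi=\sum_kw_k\pi_k$ and $\nu=\sum_\omega\bar\pi(\omega)\delta_{b(\omega)}$. Then $W_1(\mu,\nu)\le\delta_1$.

*Signs and frequencies from an odd moment.* Define $z(\omega)=\sum_kw_k\pi_k(\omega)B_k$. This is the contraction of $T_{2L+1}$ with $E_\omega$. Estimate $(\Pi_L\otimes\Pi_L\otimes I)T_{2L+1}$ within $\tau$, and let $\widehat z(\omega)$ be the same contraction of the estimate.

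Cauchy–Schwarz gives

$$\sum_\omega\big|\,|E_\omega\psi_k|^2-|E_\omega\Pi_L\psi_k|^2\big|\le2|\psi_k-\Pi_L\psi_k| .$$

Also $\|\Pi_LE_\omega\Pi_L\|\le\operatorname{tr}(\Pi_LE_\omega)$, and these traces sum to at most $K$. Together with (8) and (11), this yields

$$\sum_\omega|\widehat z(\omega)-\bar\pi(\omega)b(\omega)|\le\delta_2:=\delta_1+2\sqrt\lambda+K\tau . \tag{12}$$

*Sampling.* Let $\pi(\omega)=\operatorname{tr}(\Pi_LE_\omega)/\dim V_L$. The estimated tensor has norm at most $2$, so $|\widehat z(\omega)|\le2K\pi(\omega)$.

The compression of any product $X_1\otimes\cdots\otimes X_L$ to $V_L$ is computed by

$$Y_0=1,\qquad Y_j=O_j^{\mathsf T}(Y_{j-1}\otimes X_j)O_j .$$

This gives $\widehat z(\omega)$ and every marginal probability of $\pi$ in polynomial time. We can therefore sample $\pi$ one bit at a time.

Draw $n$ independent strings from $\pi$. For each string $\omega$ with $\widehat z(\omega)\ne0$, place mass $|\widehat z(\omega)|/(n\pi(\omega))$ at $\widehat z(\omega)/|\widehat z(\omega)|$. Call the resulting measure $\widetilde\mu$. Moving each mass to $b(\omega)$ gives a measure $\widetilde\nu$ on the teachers. By (12), the expected cost of this move is

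$$\sum_\omega\big|\widehat z(\omega)-|\widehat z(\omega)|\,b(\omega)\big|\le2\delta_2 .$$

Equation (12) also gives $\|E\widetilde\nu-\nu\|_1\le\delta_2$. Each of the $K$ masses of $\widetilde\nu$ has standard deviation at most $2K/\sqrt n$, so $E\|\widetilde\nu-\nu\|_1\le\delta_2+2K^2/\sqrt n$. When this bound is small, Markov's inequality shows that, with probability at least $0.98$, the normalization of $\widetilde\mu$ is within $C(\delta_2+K^2/\sqrt n)$ of $\mu$ in $W_1$. This is at most $\varepsilon/15$ for

$$r=\lceil CK^2/(\gamma\varepsilon)^2\rceil,\qquad \tau=c\gamma^3\varepsilon^2/(KL),\qquad n=\lceil CK^4/\varepsilon^2\rceil .$$

*Reduction to $K$ teachers.* Taking as centers the atoms nearest to the $B_k$ shows that the normalized $\widetilde\mu$ has $K$-median cost at most $2\varepsilon/15$. Weighted metric $K$-median has a polynomial-time $20/3$-approximation [15]. Moving all mass to the centers it returns gives $\widehat\mu$, with total error below $\varepsilon$. $\square$

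The converse applies to every configuration.

**Theorem 2.** *Let $D\ge3$ be odd. Suppose $K\le N^{O(1)}$ teachers have $\gamma_{D-2}\le N^{-D/2}$. There are frequencies for which the ensemble, turned by a uniformly random orthogonal matrix $U$, is hard below $D/2$. Any estimate independent of $U$ has $W_1$-error at least $\sqrt2-o(1)$ in probability.*

*Proof.* Choose frequencies attaining the minimum (2) for $\gamma_{D-2}$, so that $\|T_{D-2}\|\le N^{-D/2}$. Tracing out two indices turns $T_j$ into $T_{j-2}$ and multiplies the norm by at most $\sqrt N$. Thus $\|T_j\|^2\le N^{-D/2}$ for all odd $j<D$. With $F_0=0$, equation (4) gives

$$|\chi|\le N^{-D/2}+\sum_{k,k'}w_kw_{k'}|UB_k\cdot U'B_{k'}|^D .$$

Minkowski's inequality and (10) verify Lemma 5 with $\ell=D$. Finally, $E\max_k|v\cdot UB_k|\to0$ uniformly over unit vectors $v$. Integrating $v$ against the estimate proves the last claim. $\square$

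Now fix any matrix $(q_{kk'})$ with $D_*<\infty$, and let $N$ grow. If $D_*\ge3$, then $\gamma_{D_*-2}=0$ and Theorem 2 applies. Prediction also fails, by Lemma 5 and $\|F\|\ge|c_{D_*}|\gamma_{D_*}>0$. If $D_*=1$, order $N$ binary labels are needed to locate even one direction. Hence **the exponent of every such configuration is $\max(1,D_*/2)$**. In the sense of Section 3.4, efficient learning at finite $t$ for all frequencies is possible exactly when some true teacher makes every teacher better than chance.

The theorems also classify sequences of configurations with $K\le N^{O(1)}$. If $\gamma_D\ge N^{-O(1)}$ for some fixed $D$, the ensemble is recovered in polynomial time. Otherwise Theorem 2 applies along a subsequence for every $D$, so polynomially many queries of inverse-polynomial tolerance do not suffice.

The degree is controlled by the number of bad teachers.

**Corollary 1.** *Suppose no two teachers are opposite, and some $A$ has $A\cdot B_k>0$ for all but $r$ teachers. Then $D_*\le2r+1$, and equality can hold. For $r\ge1$, the worst exponent is therefore $r+\frac12$.*

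*Proof.* Merge equal teachers, and perturb $A$ so that no $A\cdot B_k$ vanishes. Choose $A'$ so that the ratios $\zeta_k=(A'\cdot B_k)/(A\cdot B_k)$ are distinct. For small $\delta>0$, the polynomial

$$(A\cdot v)\prod_{k:\,A\cdot B_k<0}\Big[(A'\cdot v-\zeta_kA\cdot v)^2-\delta^2(A\cdot v)^2\Big]$$

is positive at every teacher. For equality, take a regular $(2r+1)$-gon. An open half-plane contains $r+1$ of its vertices, and with equal frequencies its odd moments of order below $2r+1$ vanish. $\square$

### 4.2 Unrestricted ensembles

When $K$ is unrestricted, the goal is to learn $F$.

**Theorem 3.** *Suppose an unrestricted ensemble has $\gamma_D\ge\gamma>0$, and let $0<\varepsilon<1$. A student using*

$$m\le N^{D/2+1}\log N\left(\frac2{\gamma\varepsilon}\right)^C$$

*examples returns $\widehat F$ with $\|\widehat F-F\|\le\varepsilon$, with probability at least $0.9$. Training and evaluation take time polynomial in $N,1/\gamma,1/\varepsilon$.*

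*Proof.* Apply Section 3.3 with Lemma 3(a), $L=\lceil C/\varepsilon^4\rceil$ and $\tau=c\gamma\varepsilon^2/L$. For each odd $j\le L$, estimate $\Pi_jT_j$ within $\tau$ by $\widehat T_j\in V_j$. Lemma 4 gives $\|\widehat T_j-T_j\|\le\varepsilon/4$. Since $\sum_{j>L}c_j^2\le2/\sqrt L$, the function $\sum_{j\le L}c_j\langle\widehat T_j,H_j\rangle$ is within $\varepsilon/2$ of $F$.

To evaluate it, replace each $H_j(x)$ by the average of $n$ copies of $Z_j$. Draw their auxiliary Gaussian vectors independently in advance and store them. Each $\widehat T_j$ is a train, so evaluation takes polynomial time. By Lemma 1, the expected squared $L^2$ error of this replacement is at most $2\sum_jc_j^2\|\widehat T_j\|^2/n\le8/n$. Take $n=\lceil C/\varepsilon^2\rceil$. $\square$

The increase over the exponent in Theorem 1 cannot be avoided.

**Theorem 4.** *For every odd $D\ge1$, there are constants $\gamma,\varepsilon>0$ and random ensembles with $\gamma_D\ge\gamma$ that are hard below $D/2+1$. Any predictor independent of the random parameter has error at least $\varepsilon$ with probability $1-o(1)$.*

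*Proof.* *Construction.* Fix $-\frac12\le z_0<\dots<z_D<0<z_{D+1}\le\frac12$. Put

$$\nu_i=\frac{a_0}{z_i\prod_{l\ne i}(z_i-z_l)},\qquad \sigma_i=\sqrt{\tfrac34-z_i^2},$$

where $a_0>0$ makes $\sum_i|\nu_i|=1$. The divided-difference formula gives

$$\sum_i\nu_iz_i^b=0\quad(1\le b\le D+1),\qquad\sum_i\nu_iz_i^{D+2}=a_0 . \tag{13}$$

Split a vector as $x=(x_0,x',x'')$, with one coordinate in the first block and about $N/2$ in each of the others. The random parameter is a uniform unit vector $e$ in the second block. To draw a teacher, choose $i$ with probability $|\nu_i|$ and a uniform unit vector $\theta$ in the third block, and set

$$B=\operatorname{sgn}(\nu_i)\,\big(\tfrac12,\ z_ie,\ \sigma_i\theta\big).$$

The sign of $\nu_i$ is $(-1)^{D-i}$ for $i\le D$, and $\nu_{D+1}>0$. Choose $s_l\in(z_{l-1},z_l)$ for $1\le l\le D$. The odd polynomial $\prod_{l=1}^D(e\cdot v'-2s_lv_0)$ is then positive on every teacher. Its values there and the norm of its product tensor do not depend on $N$. Hence $\gamma_D\ge\gamma>0$.

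*The reference law.* The label mean depends on $x'$ only through $e\cdot x'$. We can therefore write

$$F_e(x)=\sum_{b\ge0}h_b(e\cdot x')f_b(x_0,x''),$$

where the $f_b$ do not depend on $e$. Take $F_0=f_0$. With $g$ a standard Gaussian variable,

$$f_0=\sum_i\nu_i\,E_{g,\theta}\operatorname{sgn}\big(x_0/2+z_ig+\sigma_i\theta\cdot x''\big).$$

By symmetry, all these expectations have the sign of $x_0$. The $\nu_i$ take both signs, so $|f_0|\le1-\min_i|\nu_i|$. Writing $u=e\cdot e'$, we obtain

$$|\chi|=\Big|\sum_{b\ge1}u^b\,E\frac{f_b^2}{1-f_0^2}\Big|\le C\sum_{b\ge1}|u|^b\|f_b\|^2 . \tag{14}$$

*Cancellation of the low orders.* Computing $\langle F_e,F_{e'}\rangle$ in two ways gives

$$\sum_bu^b\|f_b\|^2=\sum_{i,l}\nu_i\nu_l\,E\kappa\big(\tfrac14+z_iz_lu+\sigma_i\sigma_l\,\theta\cdot\theta'\big).$$

Since $\sigma_i\sigma_l<3/4$, the argument of $\kappa$ stays in a fixed compact subset of $(-1,1)$ for $u$ near zero. Differentiating at zero gives

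$$b!\,\|f_b\|^2=\sum_{i,l}\nu_i\nu_l(z_iz_l)^b\,E\kappa^{(b)}\big(\tfrac14+\sigma_i\sigma_l\,\theta\cdot\theta'\big).$$

For $1\le b\le D+1$, expand in $\theta\cdot\theta'$ through order $D+1-b$. The term of order $a$ is a constant multiple of

$$\Big(\sum_i\nu_iz_i^b\sigma_i^a\Big)^2E(\theta\cdot\theta')^a .$$

For odd $a$, the expectation vanishes. For even $a$, the polynomial $z^b(3/4-z^2)^{a/2}$ has no constant term and has degree at most $D+1$, so the sum vanishes by (13). Only the Taylor remainder survives, and (10) gives $\|f_b\|^2\le CN^{-(D+2-b)/2}$.

Since $\sum_b\|f_b\|^2\le1$, equation (14) now yields

$$|\chi|\le C\big(|u|+N^{-1/2}\big)^{D+2}.$$

By (10), Lemma 5 applies with $\ell=D+2$. Finally, (4) and (13) give

$$\|F_e-F_0\|\ge|\langle F_e,h_{D+2}(e\cdot x')\rangle|=|c_{D+2}|\,a_0 ,$$

so we may take $\varepsilon=|c_{D+2}|a_0/2$. $\square$

The difference between the two exponents comes from the diffuse components $\sigma_i\theta$. With $K$ teachers, any length outside $S$ is concentrated in at most $K$ directions, which is what Lemma 3(b) detects. A large ensemble can spread that length over order $N$ directions.

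For $D=1$, Theorems 3 and 4 give the exponent $3/2$ for the binary choice model with Gaussian inputs under the hemisphere condition with a margin. The obstruction also hides the true teacher. If $A\cdot B\ge\gamma$ for all teachers, averaging over $\theta$ and adding the inequalities for $i=0,1$ gives $(z_1-z_0)A\cdot e\ge2\gamma$. A student independent of $e$ therefore has $R_J\le\sqrt{1-4\gamma^2}+o(1)$.

### 4.3 The true teacher

We return to finite ensembles and to the comparison with (1).

**Corollary 2.** *Suppose $R_{Bk}\ge R_B>0$ and $w_k\ge w>0$ for all $k$, with $R_B$ and $w$ known. At time $t\le(2/(wR_B\varepsilon))^C$, a polynomial-time student attains*

$$R_J\ge R_B/\gamma_1-\varepsilon$$

*with probability at least $0.9$. For every such ensemble with $K<N$, no student can guarantee more than $R_B/\gamma_1$ over the compatible true teachers, even if it is given all the $B_k$.*

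*Proof.* We have $K\le1/w$ and $\gamma_1\ge R_B$. Put $\eta=\varepsilon R_B/3$ and use Theorem 1 to obtain $W_1(\widehat\mu,\mu)\le w\eta$. Consider the convex set

$$\Big\{\int g(v)\,v\,d\widehat\mu:\ 0\le g\le1/w,\ \int g\,d\widehat\mu=1\Big\}.$$

The same set for $\mu$ is the convex hull of the teachers. Taking conditional expectations of $g$ under an optimal coupling shows that the two sets have Hausdorff distance at most $\eta$.

By convex quadratic minimization, find a point $z$ of the first set whose length is within $\eta$ of the minimum. Then $|z|\le\gamma_1+2\eta$ and $A\cdot z\ge R_B-\eta$. Thus $J=z/|z|$ has $R_J\ge R_B/\gamma_1-3\eta/R_B$.

For the converse, let $\gamma_1A_*$ be the point of the convex hull nearest to the origin. Let $u$ be a unit vector orthogonal to all teachers, and put $a=R_B/\gamma_1$. Both vectors $aA_*\pm\sqrt{1-a^2}\,u$ are compatible true teachers and produce the same examples. Their average direction cosine with any $J$ is at most $a$. $\square$

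For uniform $q$, we have $\gamma_1^2=q+(1-q)/K$. So (1) is the best possible guarantee when only the direction cosines are known. Hebbian learning attains it because the frequencies in [2] are equal. If $q=R_B^2=0.49$ and one teacher supplies half of the labels, with the rest shared equally, the Hebbian error tends to about $0.15$ as $K\to\infty$. The error attainable in Corollary 2 tends to zero.

In [2] the teachers are generated by reversing signs of components of $A$. A student can exploit this.

**Corollary 3.** *Before normalization, let the $A_i$ be independent standard Gaussian variables and let $B_{ki}=s_{ki}A_i$. Here the $s_{ki}$ are independent signs with known mean $R_B\in(0,1)$, and the frequencies are equal. Put*

$$\beta=\tanh^{-1}R_B,\qquad R_*^2=E\tanh^2\Big(\beta\sum_{k=1}^Ks_{k1}\Big).$$

*As $N\to\infty$, every student has $R_J\le R_*+o(1)$ in probability. A polynomial-time student attains $R_J\ge R_*-\varepsilon$ with probability at least $0.9-o(1)$, at a time $t$ polynomial in $K/\varepsilon$ for fixed $R_B$. The optimal error satisfies*

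$$\pi^{-1}\arccos R_*\le\tfrac12(1-R_B^2)^{K/4}.$$

*Proof.* By Bayes' rule, the conditional mean of $A$ given all the teachers has components $J_i^*=\Phi(B_{1i},\dots,B_{Ki})$, where

$$\Phi(z)=a\tanh\Big(\frac\beta a\sum_kz_k\Big),\qquad a=\frac1K\sum_k|z_k|,\qquad\Phi(0)=0 .$$

By the law of large numbers, both $A\cdot J^*$ and $|J^*|^2$ tend to $R_*^2$. Given the teachers, the signs of the $A_i$ are independent of each other and of $J$. Thus $A\cdot J$ has conditional mean at most $|J^*|$ and conditional variance at most $\max_iA_i^2\to0$. This proves the upper bound on $R_J$. Taking $J=B_1$ also shows $R_*\ge R_B$.

With probability tending to one, $\gamma_1\ge R_B/2$ and the teachers are at least $\sqrt{1-R_B^2}$ apart. Theorem 1 with small accuracy $\delta$ then returns a distinct atom within $K\delta$ of each teacher. Differentiation gives

$$|\Phi(z)-\Phi(z')|\le(1+\beta)\sum_k|z_k-z_k'| .$$

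Since $\Phi$ is symmetric, applying it to the returned atoms approximates $J^*$ within $(1+\beta)K^2\delta$. Choose $\delta$ to be a small multiple of $\varepsilon/K^2$ and normalize.

Finally, let $X=\sum_ks_{k1}$, and let $E_{\rm fair}$ refer to unbiased signs. A change of measure gives

$$1-R_*^2=E\operatorname{sech}^2(\beta X)=(\cosh\beta)^{-K}E_{\rm fair}\operatorname{sech}(\beta X)\le(1-R_B^2)^{K/2}.$$

The error bound follows from $\arcsin u\le\pi u/2$. $\square$

For the values $K=10$ and $R_B=0.7$ used in [2], the Hebbian steady-state error is $0.099$ and the optimal error is $0.038$.

## 5. Conclusion

We have found the sample exponents of efficient learning from ensemble teachers. A finite configuration of degree $D$ has exponent $\max(1,D/2)$, and the class of unrestricted ensembles of degree $D$ has exponent $D/2+1$. A true teacher is exactly what permits learning a finite configuration at finite time for all frequencies, but it does not suffice for an unrestricted ensemble. For finite ensembles, an efficient student attains the optimal guarantee on the true teacher, and in the sign-flip model its error is exponentially small in the number of teachers.

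The lower bounds concern low-degree statistics and statistical queries, and particular frequencies may be easier than the worst ones. The upper bounds with exponent above one contain a factor $\log N$. We have not optimized the powers of $K$, $1/\gamma$ and $1/\varepsilon$.

## Appendix: Spectral estimate

We prove Lemma 2 using two standard inequalities. For an $m\times N$ standard Gaussian matrix $X$ and a fixed matrix $M$, the Chevet–Gordon inequality [16] states

$$E\|X^{\mathsf T}M\|_{\rm op}\le\sqrt N\|M\|_{\rm op}+\|M\|. \tag{A.1}$$

For an $m\times d$ matrix $U$ with independent isotropic rows $U_a$, Rudelson's inequality gives [17, Theorem 5.45]

$$E\|U\|_{\rm op}\le\sqrt m+C\big(\log(2d)\,E\max_a|U_a|^2\big)^{1/2}. \tag{A.2}$$

Split each input into $j=i+\ell$ parts as in (5). Put $\xi=\langle Q,x_1\otimes\cdots\otimes x_i\rangle$ and $\bar\xi=\xi\,1_{\{|\xi|\le h\}}$, with $h\ge1$. Define

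$$Y=\frac{j^{j/2}}{c_j\sqrt{j!}}\;y\,\bar\xi\;x_{i+1}(x_{i+2}\otimes\cdots\otimes x_j)^{\mathsf T}.$$

Without truncation, its mean would be $G_Q$. We have $E\xi^2\le1$, and Gaussian hypercontractivity gives $E\xi^4\le9^i$. The entries of $x_{i+1}\otimes\cdots\otimes x_j$ are orthonormal in $L^2$. Bessel's inequality therefore shows that $\bar G=EY$ satisfies $\|\bar G-G_Q\|\le C/h$.

Let $\bar G+\mathcal E$ be the average of $m=\Lambda n_\ell$ copies of $Y$, where $\Lambda\ge1$. Define $\bar G'+\mathcal E'$ from $Q'$ and independent examples. Our estimate is $(\bar G+\mathcal E)(\bar G'+\mathcal E')^{\mathsf T}$, and its bias is at most $C/h$. Since $y^2=1$ and the parts are independent,

$$E\|\mathcal E\bar G'^{\mathsf T}\|^2\le\frac1mE\|Y\bar G'^{\mathsf T}\|^2\le\frac{CN}m\le\frac C\Lambda .$$

The same bound holds for $\bar G\mathcal E'^{\mathsf T}$.

For $\mathcal E\mathcal E'^{\mathsf T}$, symmetrize each of the two averages with independent random signs. A random sign times $y$ is again a uniform sign independent of the Gaussian parts, and it can be absorbed into $x_{i+1}$. Hence

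$$E\|\mathcal E\mathcal E'^{\mathsf T}\|_{\rm op}\le\frac C{m^2}E\|X^{\mathsf T}MX'\|_{\rm op},\qquad M=\Xi UU'^{\mathsf T}\Xi' .$$

Here $X,X'$ are standard Gaussian matrices, and $\Xi,\Xi'$ are diagonal with entries bounded by $h$. Each row of $U$ or $U'$ is a tensor product of $\ell-1$ standard Gaussian vectors. All six matrices are independent.

Applying (A.1) twice, and using $E\|UU'^{\mathsf T}\|^2=m^2N^{\ell-1}$, we obtain

$$E\|X^{\mathsf T}MX'\|_{\rm op}\le N\,E\|M\|_{\rm op}+2\sqrt N\,E\|M\|\le h^2\Big(N(E\|U\|_{\rm op})^2+2mN^{\ell/2}\Big).$$

For $\ell\le2$, we have $E\|U\|_{\rm op}\le\sqrt m+\sqrt N$. For $\ell\ge3$, Gaussian tail bounds and (A.2) give

$$(E\|U\|_{\rm op})^2\le2m+C(N+\log m)^{\ell-1}\log N .$$

In both cases, substituting $m=\Lambda n_\ell$ yields $E\|\mathcal E\mathcal E'^{\mathsf T}\|_{\rm op}\le Ch^2/\Lambda$. The total expected error is at most $C(h^{-1}+\Lambda^{-1/2}+h^2/\Lambda)$. Taking $h=\Lambda^{1/3}$ and $\Lambda$ a large multiple of $\theta^{-3}$ completes the proof. $\square$
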